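# Distributed Posterior Sampling in Boltzmann Machines: A Capacity Law at High Temperature and a Phase Transition for Dense Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many bits a network must exchange to sample from the true posterior of a Boltzmann machine with $H$ hidden variables, when each of the $V$ visible variables is read by a different node. The nodes know the model and share a random string, and local computation is free. Two results are proved, both up to polylogarithmic factors.

First, suppose the hidden variables have bounded covariance under every external field. Then a sample with inverse-polynomial error costs no more bits per link than the Shannon capacity of the weight matrix, viewed as a Gaussian channel. On networks of bounded degree, every weight matrix attains this bound for some restricted Boltzmann machine.

Second, for dense machines with $V\ge H$ and small fixed error, the worst-case cost undergoes a phase transition. As the top eigenvalue of the hidden couplings crosses 1, the cost of a sample rises from $H^{1/2}$ to $H^{2/3}$, and that of the marginals rises from logarithmic to $H^{2/3}$. These exponents are tight.

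## 1 Introduction

Many sensor network tasks amount to computing a posterior distribution from readings that are scattered over the network. Mukherjee and Kargupta [1] posed the problem of doing so with minimum communication, when the model is a Boltzmann machine and each node reads one visible variable. Their algorithm, VIDE, computes one network average for each of the $H$ hidden variables and then makes a mean-field approximation. Its error is measured against the centralized mean-field answer. This leaves two questions. What does it cost to be faithful to the *true* posterior? And are $H$ averages necessary?

This paper answers both questions for two classes of machines, assuming that the nodes share a random string. It presents an algorithm, SIDE (Sampling-based Inferencing in Distributed Environments), which samples from the posterior without learning it.

The first class consists of *high-temperature* machines, whose hidden covariance is bounded under every external field. Up to logarithmic factors, SIDE needs at most as many bits per link as the capacity of the Gaussian channel defined by the visible-to-hidden weights. On networks of bounded degree, a matching lower bound holds for every weight matrix, with suitable biases and inverse-polynomial error.

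The second class consists of *dense* machines, the classical setting of mean-field theory. Their hidden couplings are $O(1/H)$ and their visible-to-hidden weights are $O(1/V)$. Let $\lambda$ bound the top eigenvalue of the hidden couplings. For $V\ge H$ and small fixed error, the optimal number of bits per link, in the worst case over machines and networks, is as follows.

| Task | $\lambda<1$ | $\lambda>1$ |
|---|---|---|
| All marginals | $O(\log H)$ | $\tilde\Theta(H^{2/3})$ |
| One joint sample | $\tilde\Theta(H^{1/2})$ | $\tilde\Theta(H^{2/3})$ |
| The whole posterior | $\tilde\Theta(H)$ | $\tilde\Theta(H)$ |

Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 collects the background. Section 5 describes SIDE. Section 6 proves the upper bounds, and Section 7 proves the lower bounds. Section 8 concludes.

## 2 Motivation and Problem Definition

An application rarely needs the whole posterior. A detector needs a marginal, while a particle filter or a Monte Carlo learning rule needs samples. We therefore measure the cost of these outputs separately.

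We use $\pm1$ variables, which differ from the $0/1$ variables of [1] by an affine change. For a symmetric $H\times H$ matrix $J$ and a *field* $z\in\mathbb R^H$, let

$$\mu^J_z(\sigma)=\exp\big(\tfrac12\sigma^TJ\sigma+\langle z,\sigma\rangle-A_J(z)\big),\qquad\sigma\in\{\pm1\}^H,$$

where $A_J$ is the log-partition function. A Boltzmann machine has hidden couplings $J$ with zero diagonal, biases $b\in\mathbb R^H$, and weights $W\in\mathbb R^{H\times V}$. Given readings $x\in\{\pm1\}^V$, its posterior is $\mu^J_z$ with

$$z=b+Wx.$$

Terms involving only visible variables cancel. The case $J=0$ is the restricted Boltzmann machine.

**Distributed Inferencing Problems.** Node $j$ of a connected network reads $x_j$. All nodes know the machine and the network, and they share a random string independent of $x$. For every $x$, each node must output one of the following.

1. *Marginals:* all the numbers $\mu^J_z(\sigma_i=1)$ within $\epsilon$, with probability at least $0.9$.
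2. *Sample:* a common vector $\sigma$ whose law is within total variation distance $\epsilon$ of $\mu^J_z$.
3. *Posterior:* a distribution within total variation distance $\epsilon$ of $\mu^J_z$, with probability at least $0.9$.

The *cost* of a protocol is the largest number of bits carried by any link, in the worst case. Local computation is free, and timing and silence carry no information. Flooding the readings solves all three problems at cost $V$.

We write $|v|$ for the Euclidean norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms.

## 3 Related Work

Distributed inferencing has been approached through junction trees [2], variational approximation [1], and consensus on the coefficients of the log-likelihood [3]. For a general dense Boltzmann machine, these methods communicate at least one number per hidden variable. Jordan, Lee and Yang [4] obtain communication-efficient posteriors for regular low-dimensional models, and note that the high-dimensional case is open.

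A single sender who knows the whole input of a channel can simulate the channel with about as many bits as its capacity [5]. In our problem no node knows the input. From that literature we borrow rejection sampling against a shared string [5], and the splitting of a Gaussian into small increments [6].

Ceperley and Dewing [7] observed that Gaussian noise in an energy can be compensated exactly. The Markov chain inside SIDE is the restricted Gaussian dynamics of Lee, Shen and Tian [8]. Its contraction under a covariance bound is due to Chen and Eldan [9], and we include a short proof. Our contribution is to run it on a field that no node knows, at a cost set by the capacity.

Mean-field error bounds for dense models are given in [10]. Koehler, Lee and Risteski [11] sample such models centrally in polynomial time, at any fixed temperature, by conditioning on a few auxiliary Gaussian variables. We use the same decomposition. We also use thermodynamic integration [12] and the optimality argument of Kiefer and Wolfowitz [13].

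Physical phase transitions are known to govern running time [14,15] and locality [16] in sparse models. The transition found here concerns bits, in a class where centralized sampling is tractable on both sides.

This paper makes the following contributions:

- It bounds the cost of high-temperature sampling by a channel capacity, with a converse for every weight matrix (Theorems 6.4 and 7.1).
- It gives a protocol of cost $\tilde O(H^{2/3})$ for dense machines at any fixed temperature and error (Theorem 6.9). We know of no earlier bound below the order of $\min(H,V)$ for this class.
- It proves matching lower bounds and locates the transition at $\lambda=1$ (Theorem 7.4).

## 4 Background

### 4.1 Susceptibility and Capacity

The gradient and Hessian of $A_J$ are the mean and covariance of $\mu^J_z$. We say that $J$ has *susceptibility at most* $\kappa\ge1$ if $\nabla^2A_J(z)\preceq\kappa I$ for all $z$. For $J=0$ we may take $\kappa=1$. If the spectrum of $J$ lies in an interval of length $w<1$, we may take $\kappa=1/(1-w)$ [17].

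The *capacity* of $W$ is

$$\mathcal C(W)=\max_\Sigma\tfrac12\ln\det(I+W\Sigma W^T),$$

where $\Sigma$ ranges over positive semidefinite matrices with unit diagonal. It is the Shannon capacity of the channel $x\mapsto Wx+\mathcal N(0,I)$ with unit power at each input. The inequalities $\ln(1+t^2s)\le t^2\ln(1+s)$ for $t\ge1$, and $\ln(1+s^2)\le s$, applied to the spectrum, give

$$\mathcal C(tW)\le t^2\mathcal C(W)\quad(t\ge1),\qquad\mathcal C(W)\le\tfrac12\sqrt V\,\|W\|_F.\tag{1}$$

The second bound uses the fact that the singular values of $W\Sigma^{1/2}$ sum to at most $\|W\|_F\|\Sigma^{1/2}\|_F$.

Throughout, $N$ is a sufficiently large number that is at least $H$, $V$, $\kappa$, $1/\epsilon$ and $\max|W_{ij}|$. A tilde hides powers of $\log N$.

### 4.2 Dense Machines and the Mean-Field Approximation

A machine is *$\beta$-dense* if $|J_{ii'}|\le\beta/H$ and $|W_{ij}|\le\beta/V$. Its biases are arbitrary. By (1),

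$$\mathcal C(tW)\le\tfrac12t\beta\sqrt H.\tag{2}$$

In statements about dense machines, $\beta,\lambda,\epsilon$ are fixed, $H$ and $V$ are sufficiently large, and $N=HV$. The constants $c,C>0$ and the hidden powers of $\log N$ may depend on the fixed parameters.

For couplings $K$, the *mean-field equations* are $m=\tanh(z+Km)$, coordinate by coordinate. They have a solution by Brouwer's theorem. The mean-field estimate of $A_K(z)$ is

$$\Phi(z,m)=\sum_i\ln2\cosh\big(z_i+(Km)_i\big)-\tfrac12m^TKm.$$

### 4.3 Results Used

Besides Hoeffding's and Pinsker's inequalities, we use the following.

**Bakry–Émery inequality [18].** If $\pi\propto e^{-f}$ and $\nabla^2f\succeq\kappa I$, then $\mathrm{KL}(\nu\|\pi)\le\frac1{2\kappa}\mathbb E_\nu|\nabla\ln(d\nu/d\pi)|^2$.

**Hanson–Wright inequality [19].** There is an absolute constant $c_0>0$ such that, for independent centered variables $\xi_i\in[-2,2]$ and any matrix $M$,

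$$\Pr\big(|\xi^TM\xi-\mathbb E\,\xi^TM\xi|>t\big)\le2\exp\big(-c_0\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

**Markov's polynomial inequality [20].** On $[-1,1]$, a polynomial of degree $d$ satisfies $\max|p'|\le d^2\max|p|$.

**Gap-Hamming bound [21].** Suppose two parties with shared randomness hold $y,y'\in\{\pm1\}^k$. Distinguishing $\langle y,y'\rangle\ge\sqrt k$ from $\langle y,y'\rangle\le-\sqrt k$ with probability $2/3$ takes $\Omega(k)$ bits.

## 5 Sampling-based Inferencing in Distributed Environments (SIDE)

Let $\Lambda$ be an integer equal to a large constant multiple of $\ln N$, rounded up. Call a quantity *negligible* if it is at most $N^{O(1)}e^{-\Lambda}$.

The network operation used by SIDE is a *query*. Given a commonly known vector $v$ with $|v|\le N$, node $j$ rounds $(W^Tv)_jx_j$ to a multiple of $e^{-\Lambda}/V$. These numbers are summed along a spanning tree, and the sum is broadcast. All nodes learn $\langle v,z\rangle$ within $e^{-\Lambda}$, at cost $O(\Lambda)$. A query plays the role of one distributed average in VIDE.

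Suppose $J$ has susceptibility at most $\kappa$, and put $s=1/(2\kappa)$. The computation has two phases.

1. The nodes obtain a *coarse field* $z_0$, and a bound $R\le N$ on the length of the residual $r=z-z_0$ (Theorem 6.1). They can now query $r$.
2. They run Algorithm 1, a Markov chain that uses only noisy copies of $r$. Algorithm 2 supplies these copies.

All random choices come from the shared string, so all nodes hold the same state.

**Algorithm 1** $SIDE(J,z_0,r)$

```
1: draw σ from the machine with couplings J and field z0
2: repeat 4Λ times
3:     r' ← Noisy_Copy(r)
4:     redraw σ from the machine with couplings J and field z0 + r' + sσ
5: return σ
```

**Algorithm 2** $Noisy\_Copy(r)$

```
1: m ← ⌈8ΛR²/s⌉
2: for l = 1, ..., m do
3:     repeat until acceptance, at most 6Λ times
4:         draw g_l from N(0, I)
5:         α ← ⟨g_l, r⟩ / √(sm)                 (one query)
6:         accept with probability min{1, exp(α − 1)}
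7: return √(s/m) · (g_1 + ... + g_m)
```

If some $g_l$ is longer than $N$, the protocol stops with an arbitrary output. This event is negligible.

The term $s\sigma$ in Algorithm 1 compensates exactly for Gaussian noise of variance $s$. The noise can therefore stay large, which makes each copy cheap. The next section makes this precise.

## 6 Analysis

We first analyze the two phases of SIDE. We then turn to dense machines.

### 6.1 The Capacity Bound

**Theorem 6.1** *Let $1\le t\le N$ and $k=\mathcal C(tW)$. With at most $4k$ queries, the nodes obtain $z_0$ such that $|z-z_0|\le R=(2\sqrt k+1)/t$.*

**Proof** Let $\Sigma$ attain $\mathcal C(tW)$. Put $M=t^2W\Sigma W^T$ and

$$d=\operatorname{tr}M(I+M)^{-1}\le\ln\det(I+M)=2k.$$

For every $x$, the matrix $xx^T$ is feasible in the definition of capacity. The derivative of the objective from $\Sigma$ towards $xx^T$ is thus nonpositive, which says that

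$$t^2(Wx)^T(I+M)^{-1}Wx\le d.$$

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least 1. Its rank is at most $2d\le4k$. Since $(I+M)^{-1}\succeq\frac12(I-\Pi)$, we have $t^2|(I-\Pi)Wx|^2\le4k$.

Query an orthonormal basis of the range of $\Pi$, and let $z_0$ be the resulting estimate of $b+\Pi Wx$. Rounding adds at most $\sqrt He^{-\Lambda}\le1/t$ to the error. $\square$

**Theorem 6.2** *Algorithm 2 makes $O(\Lambda^2(1+\kappa R^2))$ queries. Its output is within negligible total variation distance of $\mathcal N(r,sI)$.*

**Proof** There are at most $6\Lambda m$ queries. Rounding changes each acceptance probability negligibly, so assume that the queries are exact. A trial is accepted with probability at least $1/(2e)$, because $\alpha\ge0$ with probability at least $1/2$. Hence all $6\Lambda$ trials fail with probability at most $e^{-\Lambda}$.

Put $a=r/\sqrt{sm}$, so that $|a|^2\le1/(8\Lambda)$. An accepted vector has density proportional to

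$$e^{-|g-a|^2/2}\min\{1,e^{1-\langle a,g\rangle}\}.$$

Under $\mathcal N(a,I)$, the second factor differs from 1 with probability at most $\exp(-1/(8|a|^2))\le e^{-\Lambda}$. So the accepted vector is within $e^{-\Lambda}$ of $\mathcal N(a,I)$. Finally, $\sqrt{s/m}$ times a sum of $m$ independent $\mathcal N(a,I)$ vectors has law $\mathcal N(r,sI)$. $\square$

**Theorem 6.3** *If $J$ has susceptibility at most $\kappa$, then Algorithm 1 makes $O(\Lambda^3(1+\kappa R^2))$ queries, and its output is within negligible total variation distance of $\mu^J_{z_0+r}$.*

**Proof** By Theorem 6.2, we may assume that the copies are exactly Gaussian. Write $z=z_0+r$ and drop the index $J$. One round is then equivalent to drawing $y\sim\mathcal N(s\sigma,sI)$ and redrawing $\sigma$ from $\mu_{z+y}$.

Suppose $\sigma\sim\nu$. Since $|\sigma|^2$ is constant, the joint density of $(\sigma,y)$ is proportional to

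$$\nu(\sigma)\exp\big(\langle y,\sigma\rangle-|y|^2/2s\big).$$

Let $\tilde\nu$ be the law of $y$, and $\nu_y$ the law of $\sigma$ given $y$. When $\nu=\mu_z$, we get $\nu_y=\mu_{z+y}$, so $\mu_z$ is stationary. In that case $y$ has density $\pi\propto\exp(A(z+y)-|y|^2/2s)$, and

$$-\nabla^2\ln\pi\succeq(1/s-\kappa)I=\kappa I.$$

For general $\nu$, the gradient of $\ln(d\tilde\nu/d\pi)$ at $y$ is the difference $\Delta(y)$ between the means of $\nu_y$ and $\mu_{z+y}$. The variational formula for relative entropy and the covariance bound give, for every $v$,

$$\langle v,\Delta(y)\rangle\le\mathrm{KL}(\nu_y\|\mu_{z+y})+\kappa|v|^2/2.$$

Thus $|\Delta(y)|^2\le2\kappa\,\mathrm{KL}(\nu_y\|\mu_{z+y})$. By the Bakry–Émery inequality and the chain rule,

$$\mathrm{KL}(\tilde\nu\|\pi)\le\mathbb E_{\tilde\nu}\,\mathrm{KL}(\nu_y\|\mu_{z+y})=\mathrm{KL}(\nu\|\mu_z)-\mathrm{KL}(\tilde\nu\|\pi).$$

By data processing, each round therefore at least halves the relative entropy to $\mu_z$. Its initial value is $\mathrm{KL}(\mu_{z_0}\|\mu_z)\le\kappa R^2/2$. Pinsker's inequality completes the proof. $\square$

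Combining these results gives the first main bound.

**Theorem 6.4** *Let $J$ have susceptibility at most $\kappa$. For all $W$ and $b$, on every connected network, a sample can be drawn at cost*

$$O\big((1+\kappa\,\mathcal C(W))\log^4N\big).$$

**Proof** Apply Theorem 6.1 with $t=\sqrt\kappa$. Then $\kappa R^2\le8k+2$, and $k\le\kappa\,\mathcal C(W)$ by (1). Now apply Theorem 6.3. $\square$

### 6.2 Dense Machines with $\lambda<1$

The next theorem allows a nonzero diagonal, which we shall need in Section 6.3.

**Theorem 6.5** *Let $K$ be symmetric, with entries at most $\beta/H$ in absolute value and eigenvalues at most $\lambda\in(0,1)$. Then $K$ has susceptibility at most $\kappa(\beta,\lambda)$. Moreover, $|A_K(z)-\Phi(z,m)|\le C(\beta,\lambda)$ for every $z$ and every solution $m$ of the mean-field equations.*

**Proof** Let $Q$ be the product distribution with mean $m$, and put $\xi=\sigma-m$. Expanding the energy around $m$ gives

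$$\frac{d\mu^K_z}{dQ}=\frac{e^{\xi^TK\xi/2}}{Z},\qquad Z=\mathbb E_Qe^{\xi^TK\xi/2}=e^{A_K(z)-\Phi(z,m)}.$$

Since $|\mathbb E_Q\xi^TK\xi|\le\sum_i|K_{ii}|\le\beta$, Jensen's inequality gives $Z\ge e^{-\beta/2}$.

Fix $p>1$ with $p^2\lambda<1$. Put $p'=p/(p-1)$ and $\tau=c_0/(pp')$. Split $K=K_++K_0+K_-$ according to whether the eigenvalues are above $\tau$, in $[-\tau,\tau]$, or below $-\tau$. As $\|K\|_F\le\beta$, the rank of $K_+$ is at most $\beta^2/\tau^2$, and $\operatorname{tr}(-K_-)\le\beta^2/\tau$.

With $g$ standard Gaussian, Hoeffding's lemma gives

$$\mathbb E_Qe^{p^2\xi^TK_+\xi/2}=\mathbb E_g\mathbb E_Qe^{p\langle K_+^{1/2}g,\xi\rangle}\le\det(I-p^2K_+)^{-1/2}\le C.$$

The matrix $pp'K_0/2$ has operator norm at most $c_0/2$ and bounded Frobenius norm. Also, $\mathbb E_Q\xi^TK_0\xi\le\beta+\beta^2/\tau$. Integrating the Hanson–Wright inequality gives $\mathbb E_Qe^{pp'\xi^TK_0\xi/2}\le C$.

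Discarding $K_-$ and applying Hölder's inequality, we obtain $\mathbb E_Qe^{p\xi^TK\xi/2}\le C$. Hence $Z\le C$, which proves the second claim.

The density $d\mu^K_z/dQ$ is now bounded in $L^p(Q)$. For a unit vector $v$, the variable $\langle v,\xi\rangle$ is subgaussian under $Q$, so its square is bounded in $L^{p'}(Q)$. Hölder's inequality bounds its second moment under $\mu^K_z$, and proves the first claim. $\square$

**Theorem 6.6** *For a $\beta$-dense machine whose couplings have eigenvalues at most $\lambda<1$, a sample costs $\tilde O(\sqrt H)$ and the marginals cost $O(\log H)$.*

**Proof** The first claim follows from (2) and Theorems 6.4 and 6.5.

For the second, fix a small $\delta>0$. Choose $T=O(\log H)$ nodes independently and uniformly, and flood their readings. Estimate $z$ by

$$\hat z=b+\frac VT\sum_{j\text{ chosen}}W_{\cdot j}x_j.$$

By Hoeffding's inequality, $\|\hat z-z\|_\infty\le\delta$ with probability at least $0.9$.

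Let $a(z)$ be the mean of $\mu^J_z$, and let $J_i$ be row $i$ of $J$, so that $|J_i|\le\beta/\sqrt H$. Conditioning on the other variables gives $a_i(z)=\mathbb E\tanh(z_i+\langle J_i,\sigma\rangle)$. By the covariance bound,

$$\big|a_i(z)-\tanh(z_i+\langle J_i,a(z)\rangle)\big|\le\beta\sqrt{\kappa/H},\qquad|a(z)-a(\hat z)|\le\kappa\delta\sqrt H.$$

The first inequality also holds at $\hat z$. Therefore

$$|a_i(z)-a_i(\hat z)|\le(1+\beta\kappa)\delta+2\beta\sqrt{\kappa/H}\le\epsilon.$$

The nodes output the marginals of $\mu^J_{\hat z}$. $\square$

### 6.3 Dense Machines at Any Temperature

When $\lambda>1$, the posterior can be a mixture of several phases, and the susceptibility can be of order $H$. The nodes must then find the weights of the phases. We show that polylogarithmically many values of a log-partition function determine these weights up to a constant factor, and that each value is cheap to estimate.

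**Theorem 6.7** *Let $K$ be as in Theorem 6.5. There are constants $\delta,C>0$ with the following property. For every $z$, some real polynomial $p$ of degree at most $\lceil\log_2H\rceil$ satisfies $|A_K(z+\zeta)-p(\zeta)|\le C$ whenever $\|\zeta\|_\infty\le\delta$.*

**Proof** Take a mean-field solution $m$ at $z$, and put $h=z+Km$. The vector $m'=\tanh(h+w)$ solves the equations at $z+\zeta$ provided that

$$w=\zeta+K\big(\tanh(h+w)-\tanh h\big).\tag{3}$$

We solve (3) for complex $\zeta$. Write

$$\tanh(h+w)-\tanh h=Dw+n(w),$$

where $D$ is diagonal with entries $\operatorname{sech}^2h_i\in(0,1]$. For complex $|w_i|\le1$, we have $|n_i(w_i)|\le C|w_i|^2$ and $|n_i'(w_i)|\le C|w_i|$, uniformly in $h$. Moreover,

$$(I-KD)^{-1}=I+KD^{1/2}(I-D^{1/2}KD^{1/2})^{-1}D^{1/2}.$$

The middle inverse has operator norm at most $1/(1-\lambda)$, and $\|Kv\|_\infty\le\beta|v|/\sqrt H$. So, as maps on $\ell_\infty$, the matrices $(I-KD)^{-1}$ and $K$ have norms at most $1+\beta/(1-\lambda)$ and $\beta$.

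Consequently, for small enough constants $\rho,\delta>0$ and all $\|\zeta\|_\infty<3\delta$, the map

$$w\mapsto(I-KD)^{-1}\big(\zeta+Kn(w)\big)$$

sends the ball $\|w\|_\infty\le\rho$ into itself and contracts it by a factor of 2. Its iterates from 0 converge uniformly to a solution of (3). This solution is holomorphic in $\zeta$, and real for real $\zeta$.

Hence $\Phi(z+\zeta,m')-\Phi(z,m)$ is holomorphic and bounded by $CH$ for $\|\zeta\|_\infty<3\delta$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $CH2^{-j}$ for $\|\zeta\|_\infty\le\delta$. Truncate the series at degree $\lceil\log_2H\rceil$, and apply Theorem 6.5 at $z+\zeta$. $\square$

**Theorem 6.8** *Let $K$ have susceptibility at most $\kappa$, let $h$ be a commonly known field, and let $1/N\le\eta\le1$. With $\tilde O((1+\kappa R^2)^2/\eta^2)$ queries, the nodes can estimate $A_K(h+r)-A_K(h)$ within $\eta$, with negligible probability of failure.*

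**Proof** The difference equals $\int_0^1f(t)\,dt$, where $f(t)$ is the mean of $\langle r,\sigma\rangle$ under $\mu^K_{h+tr}$. The corresponding variance is $f'(t)\le\kappa R^2$.

Put $T=\lceil20\kappa R^2/\eta^2\rceil$. For $t=1/T,2/T,\dots,1$, draw $\sigma$ by $SIDE(K,h,tr)$ and query $\langle r,\sigma\rangle$. With exact samples, the average of these numbers has bias at most $\eta/20$ and variance at most $\eta^2/20$. Allowing for negligible errors, it is within $\eta$ of the integral with probability at least $3/4$. Take the median of $O(\Lambda)$ repetitions. $\square$

**Theorem 6.9** *For every $\beta$-dense machine, on every connected network, a sample and the marginals each cost $\tilde O(H^{2/3})$.*

**Proof** *Decomposition.* Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $J$ above $1/2$, with orthonormal eigenvectors $v_1,\dots,v_q$. Since $\|J\|_F\le\beta$, we have $q\le4\beta^2$. By Theorem 6.6, we may assume $q\ge1$.

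Let $U$ have columns $\sqrt{H\lambda_a}\,v_a$. From $Jv_a=\lambda_av_a$ we get $|U_{ia}|\le\sqrt2\beta$. Thus $K=J-UU^T/H$ has entries $O(1/H)$ and eigenvalues at most $1/2$. Theorems 6.5, 6.7 and 6.8 apply to it.

Consider the density on pairs $(\sigma,u)$, with $u\in\mathbb R^q$, proportional to

$$\exp\big(\tfrac12\sigma^TK\sigma+\langle z+Uu,\sigma\rangle-\tfrac H2|u|^2\big).$$

The marginal of $\sigma$ is $\mu^J_z$, and its conditional law is $\mu^K_{z+Uu}$. Given $\sigma$, the vector $u$ has law $\mathcal N(U^T\sigma/H,I/H)$. So $u$ lies in the box $[-2\beta-1,2\beta+1]^q$, except with probability $2qe^{-H/2}$. We condition on this event.

Apply Theorem 6.1 with $t=H^{1/6}$. By (2), this takes $O(H^{2/3})$ queries and gives $R^2=O(H^{1/3})$. The density of $u$ is proportional to

$$\exp\big(A_K(z_0+Uu)-\tfrac H2|u|^2+G(u)\big),\qquad G(u)=A_K(z+Uu)-A_K(z_0+Uu).\tag{4}$$

Only $G$ is unknown to the nodes. By Theorem 6.8, one value of $G$ can be estimated to any fixed accuracy with $\tilde O(H^{2/3})$ queries.

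*Interpolation.* Put $d=\lceil\log_2H\rceil$. By Theorem 6.7, the box splits into a constant number of equal cubes, on each of which $G$ is within $C$ of a polynomial of degree $d$.

In each cube, place a uniform grid with $4qd^2+1$ points per side. By Markov's polynomial inequality, the largest absolute value of a degree-$d$ polynomial on the cube is at most twice that on the grid.

Estimate $G$ within 1 at all $O(\log^{2q}H)$ grid points. In each cube, choose the degree-$d$ polynomial whose largest deviation from the estimates is smallest. It is within $2(C+1)$ of the unknown approximating polynomial on the grid, and hence within $4(C+1)$ on the cube. The nodes thus know a function $\hat p$ with $|\hat p-G|\le C_1=5C+4$ on the whole box.

*Rejection.* Propose $u$ from (4) with $\hat p$ in place of $G$. Accept it with probability

$$\min\{1,e^{G(u)-\hat p(u)-C_1}\}.$$

The accepted point has exactly the law (4), and each trial succeeds with probability at least $e^{-2C_1}$. A constant number $T$ of trials therefore suffices, except with probability $\epsilon/4$. Replacing each $G(u)$ by an estimate within $\epsilon/(4T)$ changes the outcome with probability at most $\epsilon/4$.

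Finally, run $SIDE(K,z_0+Uu,r)$. The remaining errors are negligible, so the total error is below $\epsilon$. For the marginals, average $O(\log H)$ independent samples of error $\epsilon/2$. $\square$

We next show that these bounds are tight.

## 7 Lower Bounds

### 7.1 The Capacity Is Necessary for Every Weight Matrix

**Theorem 7.1** *Fix any $W$, any network and any node, and let $J=0$ and $\epsilon=1/N$. Suppose that for every bias vector there is a sampling protocol in which the links of this node carry at most $L$ bits in total. Then $\mathcal C(W)=O((L+1)\log^7N)$.*

**Proof** Take $\Lambda=\lceil10\ln N\rceil$ and put $w=Wx$, so that $|w_i|\le N^2$. We first assume exact samples.

*Estimating the field.* Given a center $\bar w$ and a radius $\Delta\ge\Lambda$, define a *probe* as follows. Draw an offset $D$ uniformly from $[-2\Delta,2\Delta]^H$, sample $\sigma$ with bias $D-\bar w$, and return $\bar w+2\Delta\sigma$. If $a=w_i-\bar w_i$ satisfies $|a|\le\Delta$, then

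$$2\Delta\,\mathbb E\sigma_i=\tfrac12\big(\ln\cosh(2\Delta+a)-\ln\cosh(2\Delta-a)\big)$$

is within $e^{-2\Lambda}$ of $a$. By Hoeffding's inequality, coordinate $i$ of the average of $256\Lambda$ probes is within $\Delta/2$ of $w_i$, except with probability $2e^{-2\Lambda}$.

Start with $\bar w=0$ and the least radius of the form $2^p\Lambda\ge N^2$. Repeatedly replace $\bar w$ by such an average and halve $\Delta$, until $\Delta=\Lambda$. Let $\hat w$ be one further probe. This uses $O(\Lambda^2)$ samples.

Given $x$, the coordinates of $\hat w$ are independent, because $J=0$. They are always $O(N^2)$. Each has bias at most $1/N$ and mean square error at most $10\Lambda^2$. Hence

$$\mathbb E\big[(\hat w-w)(\hat w-w)^T\mid x\big]\preceq11\Lambda^2I.\tag{5}$$

*Choosing the readings.* Let $\Sigma^*$ attain the capacity. Put

$$\Sigma=\tfrac12(\Sigma^*+I),\quad F=W\Sigma^{1/2},\quad M=FF^T,\quad S=F^T(I+M)^{-1}F,\quad d=\operatorname{tr}S.$$

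Then $0\preceq S\preceq I$ and $WW^T\preceq2M$. Also $\ln\det(I+M)\ge\mathcal C(W)$. Each eigenvalue $t$ of $M$ is at most $N^5$, so $\ln(1+t)\le\Lambda t/(1+t)$. It follows that $\mathcal C(W)\le\Lambda d$.

Draw $Y\sim\mathcal N(0,I_V)$ and put $g=\Sigma^{1/2}Y$. Let the $x_j$ be conditionally independent signs with means $g_j/\Lambda$, clipped to $[-1,1]$. With probability $1-o(1)$, no clipping occurs. Define

$$\hat Y=\Lambda F^T(I+M)^{-1}\hat w=SY+\zeta.$$

Given an unclipped $Y$, the second moment matrix of $\hat w-Wg/\Lambda$ is, by (5), at most

$$2WW^T+22\Lambda^2I\preceq22\Lambda^2(I+M).$$

Therefore $\mathbb E[\zeta\zeta^T\mid Y]\preceq22\Lambda^4S$. On the unclipped event, both $|\zeta|^2$ and $\langle Y,\zeta\rangle^2$ have expectation at most $22\Lambda^4d$. Further, $Y^TSY$ has mean $d$ and variance at most $2d$, and $\mathbb E|SY|^2\le d$.

We may assume that $d$ exceeds a large multiple of $\Lambda^4$, since otherwise the theorem holds. Then, with probability at least $3/4$, we have $\langle Y,\hat Y\rangle\ge d/2$ and $|\hat Y|=O(\Lambda^2\sqrt d)$. Thus, for an absolute constant $c>0$,

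$$\big\langle Y,\hat Y/|\hat Y|\big\rangle\ge c\sqrt d/\Lambda^2.\tag{6}$$

*Counting.* Fix the offsets so that (6) keeps probability at least $3/4$. Replace the exact samples by runs of the protocols, letting the chosen node announce each bias for free. The probability of (6) falls by $O(\Lambda^2/N)$, so it stays above $1/2$.

For each value of the shared strings, $\hat Y$ is determined by the node's reading and the bits on its links. It therefore lies in a set of $2^{O(1+\Lambda^2L)}$ vectors that does not depend on $Y$. A union bound gives

$$2^{O(1+\Lambda^2L)}\exp(-c^2d/2\Lambda^4)\ge\tfrac12.$$

Hence $d=O((L+1)\Lambda^6)$, and the theorem follows. $\square$

Together with Theorem 6.4, this gives the capacity law. On networks of bounded degree, with $\epsilon=1/N$, the cost of sampling a restricted Boltzmann machine under its worst bias is $\mathcal C(W)$, up to polylogarithmic factors and terms.

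### 7.2 Dense Machines

Let the network be a path, and split it at its middle link. Let $k\le\min(V/3,H/8)$ be a power of two. On each side, form $k$ groups of $\lfloor V/3k\rfloor\ge V/6k$ nodes, and give all other nodes zero weights. We use only readings that are constant on each group. The two sides thus hold vectors $y,y'\in\{\pm1\}^k$.

Let $n$ be the largest multiple of $4k$ that is less than $H$. Form an $(n/2)\times k$ matrix $\Psi$ by stacking equally many copies of a Hadamard matrix and its negative. Then $\Psi^T\Psi=(n/2)I$.

By spreading a weight evenly over a group, we can apply the fields $\pm\gamma\Psi y$ and $\pm\gamma\Psi y'$ to any $n/2$ hidden variables. The weights are at most $\beta/V$ provided that

$$\gamma\le\beta/(6k).\tag{7}$$

**Theorem 7.2** *On a path, with $\epsilon\le1/10$, there are $\beta$-dense machines with $J=0$ for which a sample costs $\Omega(\min(V,\sqrt H))$. There are also such machines for which the posterior costs $\Omega(\min(V,H))$.*

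**Proof** Apply the field $\gamma\Psi y$ to $n/2$ variables, with $b=0$. Restrict $y$ to a code with at least $e^{k/8}$ words and minimum distance $k/4$, which exists by greedy selection. The fields of two codewords are at squared distance at least $\gamma^2nk/2$.

All fields lie in $[-\beta,\beta]$, where $\ln\cosh$ is strongly convex. For one variable with fields $a$ and $a'$, the Bhattacharyya coefficient is

$$\frac{\cosh((a+a')/2)}{\sqrt{\cosh a\cosh a'}}\le e^{-c(a-a')^2}.$$

So the posteriors of distinct codewords have coefficient at most $e^{-c\gamma^2nk/2}$.

With $\gamma^2=C/n$, this is at most $8^{-k}$. Maximum likelihood then recovers $y$ from one exact sample, except with probability $4^{-k}$. Condition (7) allows $k=\Theta(\min(V,\sqrt H))$.

With $\gamma^2=C/(nk)$, the coefficient is at most $1/2$. The posteriors are then at total variation distance at least $1/2$, so an approximate posterior identifies $y$. Condition (7) allows $k=\Theta(\min(V,H))$.

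In both cases, the far side learns a uniformly random codeword with probability at least $1/2$. This takes $\Omega(k)$ bits on the middle link. $\square$

The stronger bound for $\lambda>1$ uses two competing phases. The readings favor neither phase to first order, and their second-order effect encodes an inner product.

**Theorem 7.3** *Let $\beta,\lambda>1$, and let $\epsilon$ be a sufficiently small constant. On a path, some $\beta$-dense machine with couplings of top eigenvalue at most $\lambda$ requires cost $\Omega(\min(V,H^{2/3}))$, both for a sample and for a single marginal.*

**Proof** Fix $1<\theta<\min(\beta,\lambda)$, and fix $a>0$ with $\theta\operatorname{sech}^2a>1$. We shall take $k=O(H^{2/3})$, so that $n/H\to1$.

Couple the variables $\sigma_0,\dots,\sigma_n$ pairwise with strength $\theta/n\le\beta/H$, and leave the others isolated. The top eigenvalue is $\theta$. The variable $\sigma_0$ has zero field. The two halves of $\sigma_1,\dots,\sigma_n$ have fields $a+r_i$ and $-a+r'_i$, where

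$$r=\gamma\Psi(y+y'),\qquad r'=\gamma\Psi(y-y').$$

Orthogonality gives

$$|r|^2+|r'|^2=2\gamma^2nk,\qquad|r|^2-|r'|^2=2\gamma^2n\langle y,y'\rangle.$$

Write $\ell=\ln\cosh$. As in Theorem 6.9, the posterior is a mixture of product distributions, in which a scalar $u$ is added to the fields of $\sigma_0,\dots,\sigma_n$. In particular, $\mathbb E\sigma_0=\mathbb E\tanh u$. The density of $u$ is proportional to $\cosh(u)\,e^{nf(u)+G(u)}$, where

$$f(u)=-\frac{u^2}{2\theta}+\frac{\ell(u+a)+\ell(u-a)}2,$$

$$G(u)=\sum_i\big[\ell(u+a+r_i)-\ell(u+a)+\ell(u-a+r_i')-\ell(u-a)\big].$$

The function $f$ is even, tends to $-\infty$ quadratically, and has $f''(0)>0$. So 0 is not a maximizer, and the positive maximizers lie in the interior of a compact interval $\mathcal I\subset(0,\infty)$. On $\mathcal I$, we have $\ell''(u-a)-\ell''(u+a)\ge c_1$ for some $c_1>0$. Set

$$\gamma^2=\frac2{c_1n\sqrt k}.$$

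Condition (7) then allows $k=\Theta(\min(V,H^{2/3}))$.

The entries of $r$ come in opposite pairs, as do those of $r'$. So the odd terms in the Taylor expansion of $G$ cancel. This first gives $|G|\le\gamma^2nk=o(n)$ everywhere. By Laplace's method, $|u|\in\mathcal I$ with probability $1-o(1)$, uniformly in $y,y'$.

Expanding to fourth order, and using that $\ell''$ is even and $\ell''''$ is bounded, we get

$$G(-u)-G(u)=\big[\ell''(u-a)-\ell''(u+a)\big]\gamma^2n\langle y,y'\rangle+O(\Xi),\tag{8}$$

where $\Xi=\sum_i(r_i^4+r_i'^4)$.

Given a Gap-Hamming instance, the two sides multiply the coordinates of $y$ and $y'$ by the same shared random signs. This preserves the inner product, and gives

$$\mathbb E\,\Xi\le3n(4k\gamma^2)^2=O(k/n)=o(1).$$

So $\Xi=o(1)$ with probability $1-o(1)$.

On this event, suppose $\langle y,y'\rangle\ge\sqrt k$. By (8), for every $u\in\mathcal I$ the density at $-u$ is at least $e$ times the density at $u$. Therefore

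$$\mathbb E\sigma_0\le-\frac{e-1}{e+1}\tanh(\min\mathcal I)+o(1)\le-c_2$$

for a constant $c_2>0$. In the same way, $\langle y,y'\rangle\le-\sqrt k$ gives $\mathbb E\sigma_0\ge c_2$.

For $\epsilon\le c_2/4$, the marginal of $\sigma_0$ decides the instance. So does a constant number of independent samples. The Gap-Hamming bound now gives $\Omega(k)$ bits on the middle link. $\square$

### 7.3 The Phase Diagram

**Theorem 7.4** *Fix $\beta>1$, a positive $\lambda\ne1$, and a sufficiently small $\epsilon>0$. Consider the optimal cost with shared randomness, in the worst case over connected networks and over $\beta$-dense machines whose couplings have eigenvalues at most $\lambda$.*

1. *If $\lambda<1$, the marginals cost $O(\log H)$ and a sample costs $\tilde\Theta(\min(V,H^{1/2}))$.*
2. *If $\lambda>1$, the marginals and a sample each cost $\tilde\Theta(\min(V,H^{2/3}))$.*
3. *In both cases, the posterior costs $\tilde\Theta(\min(V,H))$.*

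**Proof** Flooding costs $V$. Querying all $H$ coordinates of $z$ determines the posterior with negligible error. The other upper bounds are Theorems 6.6 and 6.9. The lower bounds are Theorems 7.2 and 7.3. $\square$

**Remark.** The estimate $\hat z$ in Theorem 6.6 costs $O(\log H)$ at every temperature. Any mean-field solution for $\hat z$ satisfies the true mean-field equations within $\delta$ in each coordinate. Thus, for $\lambda>1$, approximately solving those equations is exponentially cheaper than finding one true marginal. For $\lambda<1$, the same few bits already give the true marginals within $\epsilon$.

**Remark.** The exponent $2/3$ is caused by the separation of the readings. A node that knew all of them could draw $u$ in Theorem 6.9 itself and broadcast a rounded value. Theorem 6.4 would then finish the sample at cost $\tilde O(\sqrt H)$.

## 8 Conclusion and Future Work

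This paper showed that a network with shared randomness can sample from the true posterior of a Boltzmann machine using far fewer averages than there are hidden variables. Under bounded susceptibility, the cost is bounded by the capacity of the weight matrix, and every weight matrix admits a matching lower bound. For dense machines, the worst-case cost of a sample is $\tilde\Theta(H^{1/2})$ for $\lambda<1$ and $\tilde\Theta(H^{2/3})$ for $\lambda>1$, when $V\ge H$.

Three questions remain. At $\lambda=1$, our results only place the sampling exponent between $1/2$ and $2/3$. The $H^{2/3}$ lower bound uses a narrow cut, so well-connected networks may do better. Finally, the cost of delivering a sample to one node without a shared random string is not determined here.
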